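# A Sharp Lower Bound for the Recovery of Overlapping Communities without Pure Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the pure-node assumption can be relaxed in the *stochastic blockmodel with overlaps* (SBMO) of Kaufmann, Bonald and Lelarge. We consider identifiable, polynomially well-conditioned models in which $q$ communities have no pure node. In the worst case, recovering the communities requires $(q/4)^q e^{-o(q)}$ edges, even when the groups of nodes with identical memberships are revealed, and we prove a matching upper bound. If each node belongs to at most $m$ communities, the requirement is polynomial for $m=2$, exponential in $q$ for $m=3$, and $m^{(1+o(1))q}$ for large $m\le q$. In a graph with $N$ edges and unrestricted overlaps, pure nodes can thus be dispensed with in $(1+o(1))\log N/\log\log N$ communities, and no more.

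## 1. Introduction

In many networks a node takes part in several communities at once. Guarantees for the recovery of such overlapping communities usually rely on *pure nodes*, which belong to a single community and serve as references for the others. Kaufmann, Bonald and Lelarge [14] introduced the stochastic blockmodel with overlaps (SBMO), in which memberships are binary, together with a spectral algorithm with additive clustering (SAAC). They show that pure nodes make the model identifiable. When each community has a positive fraction of pure nodes, they bound the error of their estimator by a quantity that is polynomial in the number $K$ of communities and in the conditioning of the model. The first question in their conclusion is whether the assumption on pure nodes can be relaxed.

Binary memberships give some reason for optimism. A subspace of dimension $K$ contains at most $2^K$ binary vectors, and many models without any pure node are identifiable. One may hope that identifiability is all that matters, and that polynomial guarantees extend to every identifiable and well-conditioned SBMO.

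We show that this is false, and we determine the price of the missing pure nodes. Suppose that $q$ communities have no pure node and that each node lies in at most $m$ communities. Suppose also that the degrees exceed $\log n$ by a polynomial factor. Up to polynomial factors, the number of edges that is necessary and sufficient for recovery in the worst case is the following.

| Maximum overlap | Number of edges |
|---|---|
| $m\le 2$ | no further dependence on $q$ |
| fixed $m\ge 3$ | between $2^q$ and $m^q$ |
| $m\to\infty$, $m\le q$ | $m^{(1+o(1))q}$ |
| $m\ge q$ | $(q/4)^q e^{o(q)}$ |

The lower bounds come from explicit pairs of identifiable models that disagree on a constant fraction of the nodes, yet generate almost the same random graph. It is observed in [14] that passing from *subcommunities* (groups of nodes with identical memberships) to communities is combinatorially difficult. Our examples show that without pure nodes this step can be statistically impossible, although the subcommunities are recovered without error.

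Section 2 presents the model and an identifiability condition that does not involve pure nodes. Section 3 reviews related work. Section 4 gives the two geometric facts behind our bounds, and Section 5 contains the main results. Technical proofs are in the appendices.

**Notation.** We write $\|x\|$ and $\|x\|_\infty$ for the Euclidean and maximum norms of a vector, and $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms of a matrix. The $i$-th row of $M$ is $M_i$. The all-ones vector and matrix are $\mathbf 1$ and $J$. A *unit vector* is a vector of the canonical basis, and sets are identified with their indicator vectors. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. The SBMO without pure nodes

### 2.1 The model

An SBMO is specified by a membership matrix $Z\in\{0,1\}^{n\times K}$ with non-zero rows, a symmetric connectivity matrix $B\in[0,1]^{K\times K}$ and a degree parameter $\alpha_n$. Its expected adjacency matrix is
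$$A=\frac{\alpha_n}{n}ZBZ^T .$$
One observes the symmetric matrix $\hat A$, whose entries $(\hat A_{i,j})_{i\le j}$ are independent Bernoulli variables with means $A_{i,j}$. Its law is denoted by $\mathbb P_{Z,B}$. Both $Z$ and $B$ are unknown. We always assume that $\alpha_nK^2\le n/2$, so that $A_{i,j}\le 1/2$.

Let $\mathcal T$ be the set of distinct rows of $Z$, and $Z_{\mathcal T}$ the $|\mathcal T|\times K$ matrix that lists them. For $z\in\mathcal T$, the nodes with $Z_i=z$ form a subcommunity, of size $n\beta_z$. The overlap matrix is $O=Z^TZ/n$.

### 2.2 Performance metrics

We use the two metrics of [14]. For an estimate $\hat Z$ with $K$ columns,
$$\mathrm{MisC}(\hat Z,Z)=\min_{P}\big|\{i:(\hat ZP)_i\ne Z_i\}\big|,\qquad \mathrm{Error}(\hat Z,Z)=\frac1{nK}\min_P\|\hat ZP-Z\|_F^2,$$
where $P$ ranges over permutation matrices. If $\hat Z$ has the wrong number of columns, these are set to $n$ and $1$. Both satisfy the triangle inequality.

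### 2.3 Identifiability

The identifiability conditions of [14] are (SBMO1), that $B$ is invertible, and (SBMO2), that each community has a pure node. We replace the second by the following consequence of it:

> (SBMO2′) for all $x\in\mathbb R^K$, if $Zx\in\{0,1\}^n$ then $x\in\{0,1\}^K$.

In words, the only binary vectors in $\mathrm{Im}(Z)$ are disjoint unions of communities. Following [11], we call $Z$ *rigid* if $Zx\in\{0,1\}^n$ forces $x$ to be zero or a unit vector. Both properties depend on $\mathcal T$ only. The next result is proved in Appendix A.

**Proposition 1.** *Under (SBMO1) and (SBMO2′), the columns of $Z$ are exactly the non-zero binary vectors of $\mathrm{Im}(A)$ that are minimal for inclusion. Hence these conditions make the SBMO identifiable. If $Z$ is moreover rigid, every SBMO with at most $K$ communities and the same matrix $A$ has membership matrix $Z$, up to the order of the columns.*

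**Example 2.** Let $L\ge1$ and $K\ge 2L+4$. Name $2L+4$ of the communities $a_*,b_*,a_0,b_0,\dots,a_L,b_L$. Let $\mathcal T$ consist of

- the six pairs contained in $\{a_*,b_*,a_0,b_0\}$;
- the triples $\{a_{l-1},a_l,b_l\}$ and $\{b_{l-1},a_l,b_l\}$, for $1\le l\le L$;
- the singletons $\{a_L\}$, $\{b_L\}$, and the singletons of the unnamed communities.

This family satisfies (SBMO2′). Indeed, assume that $\langle z,x\rangle\in\{0,1\}$ for all $z\in\mathcal T$. Reading the singletons, then the triples from $l=L$ downwards, then the pairs, we see that $x$ is an integer vector. For distinct $k,k',k''\in\{a_*,b_*,a_0,b_0\}$,
$$2x_k=(x_k+x_{k'})+(x_k+x_{k''})-(x_{k'}+x_{k''})\in[-1,2],$$
so $x_k\in\{0,1\}$.

Suppose now that $x_{a_{l-1}},x_{b_{l-1}}$ are binary with sum at most $1$, as is the case for $l=1$. One of them vanishes, so $x_{a_l}+x_{b_l}\in\{0,1\}$. Subtracting the two triples of the next level (or the two singletons if $l=L$) gives $|x_{a_l}-x_{b_l}|\le 1$. Thus $x_{a_l},x_{b_l}$ are binary with sum at most $1$, and the claim follows by induction.

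### 2.4 Scaling

We let $K$ grow with $n$, and we exclude models that are hard for an obvious reason, namely a tiny eigenvalue or a tiny subcommunity. Let $\mu_0$ be the smallest absolute value of an eigenvalue of $M_0=O^{1/2}BO^{1/2}$. When $\mu_0>0$, condition (SBMO1) holds and the non-zero eigenvalues of $A$ are those of $\alpha_nM_0$ [14].

For $q\le K\le\kappa$, let $\mathcal M(K,q,m,\kappa)$ be the class of pairs $(Z,B)$ with $K$ communities such that

1. $Z$ satisfies (SBMO2′);
2. at most $q$ communities have no pure node;
3. each node belongs to at most $m$ communities;
4. $\mu_0\ge1/\kappa$, and $\beta_z\ge1/\kappa$ for all $z\in\mathcal T$.

The setting of [14] corresponds to $q=0$. Their error bound involves one more conditioning parameter, $d_0$, which is always at least $\|O\|^{-1/2}\ge K^{-1/2}$. In this class the expected number of edges is $n\alpha_n$, up to factors polynomial in $\kappa$.

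## 3. Related work

**Models.** Pure nodes underlie most guarantees for overlapping or mixed memberships [13, 14, 17, 23], and the minimax lower bound of Jin and Ke [12] concerns that setting. They can be replaced by a Dirichlet prior [3], or by the geometric requirement that the membership vectors be sufficiently scattered [10]. Abbe and Sandon [1] obtain the exact recovery threshold for overlapping communities by treating each subcommunity as a block. This settles the recovery of the subcommunities, which is the easy step in our examples.

**Binary factorizations.** Uniqueness of a factorization with a binary factor is studied by Slawski, Hein and Lutsik [20], Jaffe et al. [11], and Kueng and Tropp [15]. Condition (SBMO2′) is a mild weakening of the rigidity condition of [11], which goes back to [20]. Behr and Munk [5] prove stability and minimax rates for a fixed number of factors under separability, the analogue of pure nodes. We know of no earlier super-polynomial lower bound for identifiable, well-conditioned instances of these problems or of the SBMO.

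**Ill-conditioned binary matrices.** The work closest to our proof is that of Håstad [9] on weights of threshold gates, and of Alon and Vu [2] on the anti-Hadamard matrices of Graham and Sloane [8]. When $p$ is a power of two, it yields binary matrices of order $p$ whose inverse has an entry of size $(p/4)^{p/2}e^{-o(p)}$. We borrow its central device, which is to order the characters of the cube and to alter each one on a subcube so that it acquires a small component along the next.

These matrices do not directly give our result. Taking an ill-conditioned matrix for $Z_{\mathcal T}$ makes $\mu_0$ tiny. Moreover, a square $Z_{\mathcal T}$ satisfies (SBMO2′) only if it is a permutation matrix. We need a family of membership vectors that is at the same time rigid, polynomially conditioned, and almost invariant under a linear map that changes the communities. Obtaining these properties together, with a loss of only $e^{o(p)}$, is the main technical step of the paper.

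## 4. Geometry of the expected adjacency matrix

### 4.1 Distance to binary vectors

By Proposition 1, recovering $Z$ amounts to deciding which binary vectors lie in $\mathrm{Im}(Z_{\mathcal T})$. The accuracy required depends on how close the other binary vectors can come to this space. Define
$$\Delta(q,m)=\begin{cases}2&\text{if } m\le 2,\\ \min\big\{m^{q/2},\;2^{-q}(q+1)^{(q+1)/2}\big\}&\text{if } m\ge3.\end{cases}$$
The following result is proved in Appendix A.

**Proposition 3.** *If $(Z,B)\in\mathcal M(K,q,m,\kappa)$, every $b\in\{0,1\}^{\mathcal T}$ outside $\mathrm{Im}(Z_{\mathcal T})$ is at Euclidean distance at least $1/(2K^2\Delta(q,m))$ from it.*

### 4.2 Approximate symmetries

Consider the six pairs of a set with four elements. Exchanging two complementary pairs while fixing the other four is a linear map that is not induced by any permutation of the elements. This is one of the exceptions in Whitney's theorem on line graphs [22]. An SBMO with these six subcommunities is therefore not identifiable. Our lower bounds use families in which such a symmetry is broken, but only slightly.

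**Definition 4.** Let $p\ge4$ and $\eta\le1$. A family $\mathcal T\subset\{0,1\}^K\setminus\{0\}$ is *$(p,\eta)$-ambiguous* if there are $\theta_+,\theta_-\in\mathcal T$ with disjoint supports of size $p/2$, and $w\in\mathbb R^K$, such that, with $e=\theta_+-\theta_-$:

- (A1) $\langle\theta_\pm,w\rangle=\pm p/2$, and $|\langle z,w\rangle|\le\eta p/2$ for every other $z\in\mathcal T$;
- (A2) $\|w\|\le2\sqrt p$ and $\|w-e\|_\infty\le1/2$;
- (A3) if $|\langle z,x\rangle|\le1$ for all $z\in\mathcal T$, then $\|x\|\le100\sqrt K$.

The next lemma, proved in Appendix A, turns such a family into two models that are hard to tell apart. We view $w$ and $e$ as column vectors.

**Lemma 5.** *Let $Z$ have a $(p,\eta)$-ambiguous set of rows, with $\beta_z\ge1/(10K^2)$ for all $z$. Let $Z'$ be obtained from $Z$ by replacing each row $\theta_+$ by $\theta_-$ and conversely. Set*
$$B=\tfrac13(I+J),\qquad M=I-\tfrac2p\,we^T,\qquad B'=MBM^T .$$
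*Then $B'\in[0,1]^{K\times K}$, both $(Z,B)$ and $(Z',B')$ satisfy $\mu_0\ge cK^{-3}$, and*
$$d_{TV}(\mathbb P_{Z,B},\mathbb P_{Z',B'})^2\le3p^2\eta^2\,n\alpha_n .$$

**Example 2 (continued).** Take $p=4$, $\theta_+=\{a_0,b_0\}$ and $\theta_-=\{a_*,b_*\}$. Let $w$ equal $-1$ on $a_*,b_*$, equal $(-1/2)^l$ on $a_l,b_l$, and vanish elsewhere. Then $w$ is orthogonal to the other four pairs and to all the triples. So (A1) holds with $\eta=2^{-L-1}$, and (A2) is clear.

Under the hypothesis of (A3), the identities used in Example 2 give $|x_k|\le3/2$ on $\{a_*,b_*,a_0,b_0\}$, and $|x_{a_l}|,|x_{b_l}|\le(3+|x_{a_{l-1}}|)/2$ for $l\ge1$. Hence $\|x\|_\infty\le3$, and the family is $(4,2^{-L-1})$-ambiguous.

## 5. The number of edges needed for recovery

### 5.1 Lower bound

**Theorem 6.** *There are absolute constants $c>0$ and $q_0$ with the following property. Let $K\ge q\ge q_0$, $m\ge3$ and $n\ge10K^2$. Then $\mathcal M(K,q,m,K^4)$ contains two models $(Z,B)$ and $(Z',B')$, with the same partition into subcommunities, the same set $\mathcal T$ and the same proportions $(\beta_z)$, such that*
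$$\mathrm{MisC}(Z',Z)\ge\frac n9\qquad\text{and}\qquad d_{TV}(\mathbb P_{Z,B},\mathbb P_{Z',B'})^2\le\frac{n\alpha_n}{N}.$$
*Here one can take*

- *(a) $N=2^{q-9}$, for every $m\ge3$;*
- *(b) $N=m^{(1-\epsilon)q}$, for any $\epsilon>0$, if $m_0(\epsilon)\le m\le q$;*
- *(c) $N=(q/4)^q\exp(-q^{1-c})$, if $m\ge q$.*

*In cases (b) and (c), $Z$ and $Z'$ are rigid. In case (c), $\mathrm{Error}(Z',Z)\ge q/(10K)$.*

By the triangle inequality, every estimator misclassifies at least $n/18$ nodes with probability at least
$$\tfrac12\big(1-\sqrt{n\alpha_n/N}\big)\tag{1}$$
under one of the two models. This holds regardless of running time. It also holds for estimators that are given $K$, the subcommunities, $\mathcal T$ and $O$, since these are common to both models. In case (c) with $q=K$, the same argument shows that one twentieth of all the entries of the estimate are wrong, with probability at least (1).

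### 5.2 Matching upper bound

The following result is proved in Appendix C. It is a statistical statement only, as its estimator ends with an exhaustive search.

**Theorem 7.** *There is an absolute constant $C$ such that, if $\alpha_n\ge C\kappa^6\log n$, some estimator $\hat Z$ depending on $(K,q,m,\kappa,\alpha_n)$ satisfies, for all $(Z,B)\in\mathcal M(K,q,m,\kappa)$,*
$$\mathbb P_{Z,B}\big(\mathrm{MisC}(\hat Z,Z)>0\big)\le\frac1n+\frac{C\kappa^{14}\,\Delta(q,m)^2}{n\alpha_n}.$$

For $m\ge3$ we have $\Delta(q,m)^2\le\min\{m^q,\;3(q+1)(q/4)^q\}$, which matches cases (b) and (c) of Theorem 6.

Say that recovery is *possible* if some estimator makes no error with probability tending to $1$, uniformly over the class. Say that it is *impossible* if every estimator misclassifies at least $n/18$ nodes with probability at least $1/2-o(1)$, for some model in the class. The two theorems immediately give a phase transition.

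**Corollary 8.** *Let $K,q,m,\kappa$ depend on $n$, with $K^4\le\kappa=n^{o(1)}$ and $\alpha_n\ge C\kappa^6\log n$. Fix $\epsilon>0$.*

1. *If $m\le2$, recovery is possible for every $q\le K$.*
2. *If $m\ge3$ is fixed, recovery is possible when $q\log m\le(1-\epsilon)\log(n\alpha_n)$, and impossible when $q\log2\ge(1+\epsilon)\log(n\alpha_n)$.*
3. *If $\bar m=\min(m,q)\to\infty$, recovery is possible when $q\log\bar m\le(1-\epsilon)\log(n\alpha_n)$, and impossible when $q\log\bar m\ge(1+\epsilon)\log(n\alpha_n)$.*

*In particular, when overlaps are unrestricted the threshold is at $q\sim\log(n\alpha_n)/\log\log(n\alpha_n)$.*

### 5.3 Proof of Theorem 6

In each case we apply Lemma 5 to a family $\mathcal T$ of size at most $K^2$ that satisfies (SBMO2′). For $q_0$ large, the resulting models satisfy $\mu_0\ge K^{-4}$ and $\beta_z\ge K^{-4}$.

Every subcommunity receives at least $n/(10K^2)$ nodes. Below we prescribe larger minimum sizes for some of them, which add up to at most $2n/3$. This is feasible, because rounding costs at most $K^2\le n/10$ nodes. We give $\theta_+$ and $\theta_-$ equal sizes and put the leftover nodes in another subcommunity. Then $Z$ and $Z'$ have the same partition, the same set $\mathcal T$ and the same proportions.

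**Case (a).** Take Example 2 with $L=\lfloor q/2\rfloor-2$, and give at least $n/9$ nodes to each of the six pairs. Consider a relabelling of the communities under which the four pairs other than $\theta_\pm$ are correctly classified. It maps each of these pairs to itself, so it fixes $a_*,b_*,a_0,b_0$. It then misclassifies the nodes of $\theta_+$. Hence $\mathrm{MisC}(Z',Z)\ge n/9$. Lemma 5 gives $d_{TV}^2\le12\cdot4^{-L}n\alpha_n\le2^{9-q}n\alpha_n$.

**Cases (b) and (c).** In Example 2, each additional pair of communities divides $\eta$ by two. The following lemma, proved in Appendix B, provides a block of $p$ communities that divides it by about $(p/4)^{p/2}$.

**Lemma 9.** *There is $c>0$ such that, for every large enough real $t$, there is an even integer $p\in[t-t^{1-c},t]$ for which the following holds. There are a family $\mathcal F$ of at most $p^2/5$ non-zero vectors of $\{0,1\}^p$, non-zero vectors $s,\theta\in\{0,1\}^p$ with $\langle\theta,\mathbf 1\rangle=p/2$, and $w\in\mathbb R^p$, such that:*

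1. *$w$ is orthogonal to $\mathcal F$, $\langle\theta,w\rangle=p/2$, $\|w-(2\theta-\mathbf 1)\|_\infty\le1/4$, and*
$$\delta:=\tfrac2p\,|\langle s,w\rangle|\le(4/p)^{p/2}\exp(p^{1-c}).$$
2. *$\mathcal F\cup\{s\}$ generates the additive group $\mathbb Z^p$.*
3. *If $x\in\mathbb Z^p$ satisfies $\langle z,x\rangle\in\{0,1\}$ for all $z\in\mathcal F$ and $|\langle\theta,x\rangle|\le1$, then $x$ is zero or a unit vector.*
4. *If $x\in\mathbb R^p$ satisfies $|\langle z,x\rangle|\le1$ for all $z\in\mathcal F$, then $\|x-\frac2p\langle\theta,x\rangle w\|\le10\sqrt p$.*
5. *$\mathcal F$ contains distinct vectors $r_1=\mathbf 1,r_2,\dots,r_{p-1}$ such that, for any two coordinates, at least $p/3$ of these vectors take different values on them.*

Fix such a $p$, and an integer $L\ge1$ with $pL\le q$. Split the $K$ communities into *parts*: $L$ blocks of size $p$, and $K-pL$ singletons. Let $\mathcal T$ consist of

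- each $z\in\mathcal F$, placed in any one block;
- for each $l<L$, the *link* made of $s$ in block $l$ and $\theta$ in block $l+1$;
- the vector $s$, placed in block $L$;
- each part, and each union of two parts;
- the vectors $\theta_+=\theta$ and $\theta_-=\mathbf 1-\theta$, placed in block $1$.

For large $p$ we have $|\mathcal T|\le K^2$. At most $pL\le q$ communities have no pure node. The overlap is at most $2p$, and at most $p+1$ if $L=1$. We write $x^{(l)}$ for the restriction of $x\in\mathbb R^K$ to block $l$.

*Rigidity.* Assume that $\langle z,x\rangle\in\{0,1\}$ for all $z\in\mathcal T$. By item 2, $x^{(L)}$ is an integer vector. If $x^{(l+1)}$ is an integer vector, the link shows that $\langle s,x^{(l)}\rangle\in\mathbb Z$, and item 2 shows that $x^{(l)}$ is an integer vector. So this holds for all blocks.

By item 3, $x^{(1)}$ is zero or a unit vector. If this is true of $x^{(l)}$, then $\langle s,x^{(l)}\rangle\in\{0,1\}$. The link then gives $|\langle\theta,x^{(l+1)}\rangle|\le1$, and item 3 applies to $x^{(l+1)}$. Thus $x$ is zero or a unit vector on each part. The unions of two parts show that it is non-zero on at most one of them.

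*Ambiguity.* Let $\lambda=-\frac2p\langle s,w\rangle$, so that $|\lambda|=\delta\le1/4$. Put
$$\tilde w=(w,\lambda w,\dots,\lambda^{L-1}w,0,\dots,0).$$
This vector is orthogonal to the links, by the choice of $\lambda$. Since $\mathbf 1\in\mathcal F$, it is also orthogonal to all the other members of $\mathcal T$, except $\theta_\pm$ and the copy of $s$ in block $L$. So (A1) holds for $\tilde w$ with $\eta=\delta^L$, and (A2) follows from item 1.

For (A3), assume that $|\langle z,x\rangle|\le1$ on $\mathcal T$, and let $\phi_l=|\langle\theta,x^{(l)}\rangle|$. Item 4 gives $|\langle s,x^{(l)}\rangle|\le\delta\phi_l+10p$. Therefore $\phi_1\le1$ and $\phi_{l+1}\le1+10p+\delta\phi_l$, so that $\phi_l\le22p$ for all $l$. By item 4 again, $\|x^{(l)}\|\le44\|w\|+10\sqrt p\le100\sqrt p$. Hence $\|x\|\le100\sqrt K$.

*Distance between $Z$ and $Z'$.* Among the vectors placed in block $1$, give at least $n/9$ nodes to each of $\theta_+,\theta_-,r_1$, and at least $n/(3p)$ nodes to each other $r_i$. Let $k$ be a community of block $1$. Column $k$ of $Z$ differs from every column $k'$ of $Z'$ on at least $n/9$ nodes:

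- if $k'=k$, on the nodes of $\theta_+$;
- if $k'$ is outside block $1$, on the nodes of $r_1$;
- otherwise, on the nodes of the $p/3$ vectors given by item 5.

It follows that $\mathrm{MisC}(Z',Z)\ge n/9$ and $\mathrm{Error}(Z',Z)\ge p/(9K)$.

*Choice of $p$ and $L$.* By Lemma 5, we may take for $N$ any number not exceeding
$$\frac1{3p^2}\Big(\frac p4\Big)^{pL}\exp(-2Lp^{1-c}).\tag{2}$$
For (c), apply Lemma 9 with $t=q-1$ and take $L=1$. The overlap is at most $q$, and (2) is at least $(q/4)^q\exp(-Cq^{1-c}\log q)$. This gives the claim after decreasing $c$.

For (b), take $t=\min(m/2,\,q/\log q)$ and $L=\lfloor q/p\rfloor$. The overlap is at most $m$. As $m\to\infty$, uniformly in $q\ge m$, we have $pL=(1-o(1))q$ and $\log p=(1-o(1))\log m$. So (2) equals $m^{(1-o(1))q}$. ∎

## 6. Conclusion

Pure nodes have two roles in the SBMO: they make the model identifiable, and they make the identification stable under noise. The first role can be filled by the much weaker condition (SBMO2′). For the second, we have shown that the worst-case cost of $q$ communities without pure nodes is $(q/4)^qe^{o(q)}$ edges. The polynomial dependence on $K$ found in [14] persists without pure nodes when overlaps have size two, and is lost as soon as they have size three.

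Some questions remain. For fixed $m\ge3$ we do not determine the base of the exponential, which lies between $2$ and $3$ when $m=3$. Our examples use a connectivity matrix that is unknown and not diagonal, and we do not know whether the phenomenon persists for diagonal $B$. Finally, it would be useful to know when the bound of Theorem 7 can be reached in polynomial time.

## Appendix A. Properties of the model

### A.1 Identifiability: proof of Proposition 1

If $Zx=0$, then both $x$ and $2x$ are binary by (SBMO2′), so $x=0$. Thus $Z$ has rank $K$, and $\mathrm{Im}(A)=\mathrm{Im}(Z)$ by (SBMO1).

Every non-zero binary vector in this space is a sum of columns of $Z$, so the minimal ones are columns. Conversely, let $Zx$ be a non-zero binary vector contained in column $k$. Its complement in that column is a binary vector $Zx'$. Then $x,x'$ are binary and $x+x'$ is the $k$-th unit vector, so $x'=0$. Hence each column is minimal.

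Finally, any membership matrix with at most $K$ columns that represents $A$ must be a binary basis of $\mathrm{Im}(A)$. If $Z$ is rigid, there is only one such basis. ∎

### A.2 Distance to binary vectors: proof of Proposition 3

Let $\mathcal Q$ be the set of communities without pure nodes, and $q'=|\mathcal Q|\le q$. Choose $q'$ rows of $Z_{\mathcal T}$ whose restrictions to $\mathcal Q$ form a matrix $G$ with $|\det G|$ maximal. This determinant is non-zero since $Z$ has rank $K$. Together with the $K-q'$ pure rows, the chosen rows form a basis $\mathcal Y\subset\mathcal T$ of $\mathbb R^K$.

Let $D$ be a positive integer such that $DG^{-1}$ has integer entries ($D=1$ if $q'=0$). Expand any $z\in\mathcal T$ as $\sum_{y\in\mathcal Y}\lambda_yy$. All the coefficients lie in $\mathbb Z/D$. Those of the chosen rows are at most $1$ in absolute value, by Cramer's rule and the maximality of $|\det G|$. Those of the pure rows are then at most $1+q'$. So $\sum_y|\lambda_y|\le q'+(K-q')(1+q')\le K^2$.

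Let $x$ solve $\langle y,x\rangle=b_y$ for $y\in\mathcal Y$. Since $Z_{\mathcal T}x\ne b$, there is $z\in\mathcal T$ with $b_z-\sum_y\lambda_yb_y\ne0$. This number is at least $1/D$ in absolute value. As a linear form in $b$, it vanishes on $\mathrm{Im}(Z_{\mathcal T})$ and has norm at most $1+K^2\le2K^2$. The distance from $b$ to $\mathrm{Im}(Z_{\mathcal T})$ is therefore at least $1/(2K^2D)$.

It remains to bound $D$. For $m\ge3$ take $D=|\det G|$. Hadamard's inequality gives $D\le m^{q/2}$, and its classical form for binary matrices gives $D\le2^{-q}(q+1)^{(q+1)/2}$.

For $m\le2$ we can take $D=2$. View the columns of $G$ as vertices, and the rows with two ones as edges. Each connected component contains an odd cycle or supports a row with a single one, since otherwise the signs of its bipartition would give a vector in the kernel of $G$. So if $Gx$ is an integer vector, one coordinate of $x$ in each component lies in $\mathbb Z/2$. This property propagates along the edges. ∎

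### A.3 Exchanging two subcommunities: proof of Lemma 5

We have $\langle e,w\rangle=\|e\|^2=p$ and $\langle e,\mathbf 1\rangle=0$. Hence $M^2=I$ and $M\mathbf 1=\mathbf 1$, and $\|M\|\le5$ by (A2). With $d=w-e$,
$$3B'=MM^T+J=I+J+\tfrac2p\,(wd^T+dw^T).$$
The entries of the last term are at most $\frac4p\cdot\frac32\cdot\frac12\le\frac34$ in absolute value, so $B'\in[0,1]^{K\times K}$.

The eigenvalues of $B$ are at least $1/3$. Those of $B'$ are at least $1/75$, since $M^{-1}=M$. In both models, (A3) gives
$$x^TOx\ge\frac{1}{10K^2}\max_{z\in\mathcal T}\langle z,x\rangle^2\ge\frac{\|x\|^2}{10^5K^3}.$$
Thus $\mu_0\ge cK^{-3}$.

For a row vector $z$ we have $zM=z-\frac2p\langle z,w\rangle e^T$. By (A1), this map exchanges $\theta_+$ and $\theta_-$, and $Z'M=Z+ve^T$ for some $v\in\mathbb R^n$ with $\|v\|_\infty\le\eta$. Since $Be=e/3$,
$$Z'B'Z'^T-ZBZ^T=\tfrac13\big(v(Ze)^T+(Ze)v^T+p\,vv^T\big).$$
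As $\|Ze\|_\infty\le p/2$, the entries of this matrix are at most $p\eta$ in absolute value.

Let $A'$ be the expected adjacency matrix of the second model. We have $\alpha_n/(3n)\le A_{i,j}\le1/2$. Bounding each Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(\mathbb P_{Z',B'}\,\|\,\mathbb P_{Z,B})\le\sum_{i\le j}\frac{(A'_{i,j}-A_{i,j})^2}{A_{i,j}(1-A_{i,j})}\le6p^2\eta^2\,n\alpha_n .$$
Pinsker's inequality concludes the proof. ∎

## Appendix B. The key ingredient: proof of Lemma 9

We alter the rows of a Hadamard matrix. The alteration is small in operator norm on the relevant subspace, which preserves the conditioning. It is also arranged so that the altered rows generate the integer lattice. These two facts together yield rigidity.

### B.1 Two bases

For each odd prime $\ell$ there is a Hadamard matrix of order $2(\ell+1)$ [19]. For large $x$, the interval $[x-x^{0.525},x]$ contains a prime [4]. Let $j=\lceil\frac{199}{200}\log_2t\rceil$, and let $h$ be the largest number of the form $2(\ell+1)$ not exceeding $t/2^j$. For large $t$,
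$$p:=h2^j\in[t-t^{1-c},t]\qquad\text{and}\qquad32\le h\le2^{j/100}.$$
Let $H_1=\mathbf 1,H_2,\dots,H_h$ be the rows of a Hadamard matrix of order $h$.

We identify $\mathbb R^p$ with the functions of $(u,y)\in\{1,\dots,h\}\times\{\pm1\}^j$. For $S\subset\{1,\dots,j\}$, let
$$y^S=\prod_{l\in S}y_l,\qquad\xi^S=\prod_{l\in S}\frac{1+y_l}2=2^{-|S|}\sum_{T\subset S}y^T .$$

As in [9], list the subsets $S$ by non-decreasing size, so that the successor $S'$ of each set $S$ satisfies $|S'\setminus S|=1$. To do this, list the sets of each size so that consecutive ones differ by one exchange (the revolving-door order [7]). By symmetry, each such list may start at a superset of the last set of the previous size.

Order the pairs $(a,S)$, $1\le a\le h$, first by $S$ and then by $a$, and identify them with $1,\dots,p$. For $i=(a,S)$, put
$$\chi_i(u,y)=H_a(u)\,y^S .$$
These functions are the rows of a Hadamard matrix of order $p$, and $\chi_1=\mathbf 1$. Let $V_i=\mathrm{span}(\chi_1,\dots,\chi_i)$.

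The lattices $\mathbb Z^h\cap\mathrm{span}(H_1,\dots,H_a)$ form a chain of primitive sublattices. So $\mathbb Z^h$ has a basis $\gamma_1=\mathbf 1,\gamma_2,\dots,\gamma_h$ of the form
$$\gamma_a=t_aH_a+\sum_{b<a}t_{a,b}H_b,\qquad t_a>0 .$$
Since $H_a$ is an integer combination of $\gamma_1,\dots,\gamma_a$, the number $1/t_a$ is an integer. Subtracting integer multiples of the $H_b$, we may assume that $|t_{a,b}|\le1/2$. Thus $\|\gamma_a\|_\infty\le h$. Comparing determinants gives $\prod_at_a=h^{-h/2}$.

For $i=(a,S)$, put $\psi_i(u,y)=\gamma_a(u)\xi^S$. The $\xi^S$ form a basis of the integer-valued functions on the cube, so $(\psi_i)$ is a basis of $\mathbb Z^p$. Moreover,
$$\psi_i\in\frac{\tau_i}2\chi_i+V_{i-1},\qquad\text{where }\tau_i=2t_a2^{-|S|}.\tag{3}$$
In particular $V_i=\mathrm{span}(\psi_1,\dots,\psi_i)$. Since $|S|$ has average $j/2$,
$$\prod_{i=1}^p\tau_i=2^p\,h^{-p/2}\,2^{-jp/2}=(4/p)^{p/2}.\tag{4}$$

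Call a set $S$, or an index $(a,S)$, *small* if $|S|<2j/5$, and *large* otherwise. The first large index is $i_0=(1,S_0)$.

### B.2 The membership vectors

We define binary functions $r_i=\frac12(1+\chi_i)+g_i$ for $1\le i\le p$. If $i$ is small or $i=p$, we set $g_i=0$. For the other indices we arrange that
$$g_i\in\pm\psi_{i+1}+V_i .\tag{5}$$

*First case: $i=(a,S)$ with $a<h$.* For each $u$, let $f_u=h+\gamma_{a+1}(u)H_a(u)$, an integer in $[0,2h]$. Choose $f_u$ values of $y_S=(y_l)_{l\in S}$. Obtain $r_i$ by flipping the binary function $\frac12(1+\chi_i)$ at all points $(u,y)$ where $y_S$ takes a chosen value. For fixed $(u,S)$ we make disjoint choices for the different $a$, which is possible since $2h^2\le2^{|S|}$.

Then $g_i=-\chi_i$ at the flipped points, and $g_i=0$ elsewhere. In the expansion of $g_i(u,\cdot)$ in the monomials $\xi^T$, $T\subset S$, the coefficient of $\xi^S$ is, by Möbius inversion,
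$$\sum_{y_S}g_i(u,y_S)\,y^S=-f_uH_a(u)=-\gamma_{a+1}(u)-hH_a(u).$$
This proves (5).

*Second case: $i=(h,S)$ and $i+1=(1,S')$.* This is Håstad's alteration. Write $S'\setminus S=\{l\}$ and $U=S\cap S'$, and note that $|U|\ge|S|-1$. Let $r_i$ equal $(1+y_l)/2$ where $\xi^U=1$, and $\frac12(1+\chi_i)$ elsewhere. Then
$$g_i=\xi^{S'}-\tfrac12\xi^U(1+\chi_i).$$
The first term is $\psi_{i+1}$. The second depends on $(u,y_S)$ only, so it lies in $V_i$. This proves (5).

For small $S$, an *$S$-cell* is a set obtained by fixing $u$ and $y_S$. We define
$$\mathcal F=\{r_1,\dots,r_{p-1}\}\cup\{S\text{-cells}:S\text{ small}\},\qquad s=\psi_{i_0}=\xi^{S_0},\qquad\theta=r_p=\tfrac12(1+\chi_p).$$
Then $|\mathcal F|\le p+h3^j\le p^2/5$, and $\theta$ has $p/2$ ones.

### B.3 The alteration is a small operator

Let $E$ be the matrix indexed by the large indices, with entries $E_{i,k}=\frac2p\langle g_i,\chi_k\rangle$. Its last row is zero. By (3) and (5),
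$$E_{i,k}=0\ \text{ for }k>i+1,\qquad|E_{i,i+1}|=\tau_{i+1}.\tag{6}$$

Let $i=(a,S)$ with $i<p$, and $k=(b,T)$. Apart from the term $\xi^{S'}$ of the second case, $g_i$ is a function of $(u,y_S)$ with mean absolute value at most $2h2^{-|S|}$. Therefore
$$|E_{i,k}|\le4h\,2^{-|S|}\,\mathbb 1_{\{T\subset S\}}+2\cdot2^{-|S'|}\,\mathbb 1_{\{a=h,\;b=1,\;T\subset S'\}}.$$
The absolute row sums of $E$ are thus at most $4h^2+2\le6h^2$. The absolute sum of column $(b,T)$ is at most
$$6h^2\sum_{S\supset T}2^{-|S|}=6h^2\,2^{-|T|}(3/2)^{j-|T|}\le6h^2\,2^{-j/21},$$
because $|T|\ge2j/5$ and $\frac25-\frac35\log_2\frac32>\frac1{21}$.

The spectral norm is at most the geometric mean of the largest absolute row sum and the largest absolute column sum. So $\|E\|$ and the absolute column sums of $E$ are all bounded by
$$\nu:=6h^2\,2^{-j/42}\le6\cdot2^{j/50-j/42}\le p^{-c}.$$
We take $t$ large enough that $\nu\le1/20$.

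If $x=\sum_{k\text{ large}}X_k\chi_k$, then $\langle\mathbf 1,x\rangle=0$, and for every large $i$,
$$\langle r_i,x\rangle=\frac p2\big((I+E)X\big)_i .\tag{7}$$
Since $\|x\|^2=p\|X\|^2$, such a vector satisfies
$$\|x\|^2\le\frac4{(1-\nu)^2\,p}\sum_{i\text{ large}}\langle r_i,x\rangle^2 .\tag{8}$$

### B.4 Verification of the five properties

**Item 1.** Let $X$ be the last column of $(I+E)^{-1}$, and $w=\sum_{k\text{ large}}X_k\chi_k$. The cells and the $r_i$ with $i$ small lie in $V_{i_0-1}$, so they are orthogonal to $w$. By (7), $w$ is orthogonal to the rest of $\mathcal F$, and $\langle\theta,w\rangle=p/2$. The Neumann series and the bound on the column sums give $\|w-\chi_p\|_\infty\le\nu/(1-\nu)\le1/4$.

By (3), $\langle s,w\rangle=\frac p2\tau_{i_0}X_{i_0}$. By (6), deleting the last row and the first column of $I+E$ leaves a triangular matrix with diagonal entries $\pm\tau_{i_0+1},\dots,\pm\tau_p$. Cramer's rule gives
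$$\delta=\frac{\prod_{i\text{ large}}\tau_i}{|\det(I+E)|}\le(1-\nu)^{-p}\prod_{i\text{ large}}\tau_i .$$
By Hoeffding's inequality there are at most $2^je^{-j/50}$ small sets. Each contributes a factor $2^hh^{-h/2}2^{-h|S|}\ge p^{-h}$ to the product (4). Hence
$$\delta\le(4/p)^{p/2}\,(1-\nu)^{-p}\,p^{\,pe^{-j/50}}\le(4/p)^{p/2}\exp(p^{1-c}).$$

**Item 2.** The cells generate $\psi_1,\dots,\psi_{i_0-1}$, and $s=\psi_{i_0}$. Let $i_0\le i<p$. By (5), $r_i\mp\psi_{i+1}$ is an integer vector of $V_i$. Since $(\psi_k)$ is a basis of $\mathbb Z^p$, this vector is an integer combination of $\psi_1,\dots,\psi_i$. By induction, the group generated by $\mathcal F\cup\{s\}$ contains every $\psi_i$.

**Item 3.** We first find a vector $x_0$, equal to zero or to a unit vector, that has the same sum as $x$ on every cell. For each small $S$, the sums of $x$ over the $S$-cells lie in $\{0,1\}$, and they add up to $\langle\mathbf 1,x\rangle\in\{0,1\}$.

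If $\langle\mathbf 1,x\rangle=0$, these sums all vanish and we take $x_0=0$. Otherwise, for each small $S$ exactly one $S$-cell has sum $1$. For $T\subset S$, it is contained in the $T$-cell with sum $1$. All these cells therefore contain the point determined by the cells with $|S|=1$. We let $x_0$ be the indicator of that point.

The integer vector $x'=x-x_0$ is orthogonal to all cells, hence to $\chi_i$ for all small $i$. Moreover $|\langle r_i,x'\rangle|\le1$ for $i<p$, and $|\langle r_p,x'\rangle|\le2$. By (8),
$$\|x'\|^2\le\frac{4(p+3)}{(1-\nu)^2p}<5 .$$
So $x'$ has at most four non-zero entries. If $x'\ne0$, some $S$-cell with $|S|\le3$ contains exactly one of them. This contradicts the orthogonality of $x'$ to the cells. Thus $x=x_0$.

**Item 4.** The vector $\tilde x=x-\frac2p\langle\theta,x\rangle w$ satisfies $|\langle r_i,\tilde x\rangle|\le1$ for all $i\le p$. Write $\tilde x=x'+x''$, where $x'\in V_{i_0-1}$ and $x''$ is orthogonal to $V_{i_0-1}$.

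For small $i$ we have $\chi_i=2r_i-r_1$, so $|\langle\chi_i,\tilde x\rangle|\le3$. It follows that $\|x'\|\le3$. For large $i$ we then have $|\langle r_i,x''\rangle|\le1+3\sqrt p\le4\sqrt p$, and (8) gives $\|x''\|\le9\sqrt p$. Hence $\|\tilde x\|\le10\sqrt p$.

**Item 5.** For small $i$, $r_i\in V_i\setminus V_{i-1}$. For large $i<p$, $r_i\in V_{i+1}\setminus V_i$. So $r_1,\dots,r_{p-1}$ are distinct and non-zero.

The columns of a Hadamard matrix are orthogonal, so exactly $p/2$ of the $\chi_i$ take different values at two given points. For each $S$, a given point lies in the support of at most two of the functions $g_{(a,S)}$, one from each case. It thus lies in the support of at most $2p/h$ of the $g_i$. The two points are therefore separated by at least $p/2-4p/h-1\ge p/3$ of the vectors $r_1,\dots,r_{p-1}$. ∎

## Appendix C. Proof of Theorem 7

### C.1 Main ingredients

We use two standard results, both of which also appear in [14].

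*Eigenvector perturbation* [16, Lemma 5.1]. Let $M,M'$ be symmetric matrices. Assume that $M$ has rank $K$ and that its non-zero eigenvalues are at least $\lambda$ in absolute value. Let $U,U'$ be formed by $K$ orthonormal eigenvectors of $M,M'$ whose eigenvalues are largest in absolute value. Then, for some orthogonal matrix $P$,
$$\|U'-UP\|_F\le2\sqrt{2K}\,\|M'-M\|/\lambda .\tag{9}$$

*Matrix Bernstein inequality* [21, Theorem 1.4]. The entries of $A$ are at most $\rho=\alpha_nK^2/n$, so
$$\mathbb P\big(\|\hat A-A\|>t\big)\le2n\exp\Big(-\frac{t^2}{2(n\rho+t/3)}\Big).$$
In particular, $\|\hat A-A\|\le CK\sqrt{\alpha_n\log n}$ with probability at least $1-n^{-2}$.

### C.2 Recovering the subcommunities

This step is a variant of the usual projection method [18]. Let $U$ contain the $K$ leading eigenvectors of $A$. Its columns are constant on subcommunities, so its rows have norm at most $\sqrt{\kappa/n}$.

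Fix two nodes $i\ne i'$. Let $\hat A^\circ$ be $\hat A$ with rows and columns $i,i'$ set to zero. Form the matrix of its $K$ leading eigenvectors, and project each row on the ball of radius $\sqrt{\kappa/n}$. Call the result $\bar U$. It is independent of the rows $\hat A_i$ and $\hat A_{i'}$, and its columns have norm at most $1$.

On the event of Section C.1,
$$\|\hat A^\circ-A\|\le\|\hat A-A\|+2\rho\sqrt n\le CK\sqrt{\alpha_n\log n}.$$
The projection does not increase the distance to the rows of $UP$. So by (9), for some orthogonal $P$,
$$\|\bar U-UP\|_F\le C\kappa^{5/2}\sqrt{\log n/\alpha_n}\le1/2 .$$

Let $\sigma=\alpha_n\kappa^{-3/2}n^{-1/2}$. If $Z_i=Z_{i'}$, then $A_i=A_{i'}$. Otherwise, since $\|O\|\le K$,
$$\|A_i-A_{i'}\|=\frac{\alpha_n}{\sqrt n}\,\big\|(Z_i-Z_{i'})O^{-1/2}M_0\big\|\ge\frac{\alpha_n\mu_0}{\sqrt{nK}}\ge\sigma .$$
As $A_i-A_{i'}$ lies in the span of the columns of $U$, it follows in this case that $\|(A_i-A_{i'})\bar U\|\ge\sigma/2$.

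Given $\bar U$, each coordinate of $(\hat A_i-A_i)\bar U$ is a sum of independent centered terms bounded by $\sqrt{\kappa/n}$, with total variance at most $\rho$. By Bernstein's inequality [6], it is at most $C\kappa\sqrt{\alpha_n\log n/n}$ in absolute value with probability at least $1-n^{-5}$. When this holds for all $K$ coordinates, the assumption $\alpha_n\ge C\kappa^6\log n$ gives $\|(\hat A_i-A_i)\bar U\|\le\sigma/10$. The same applies to $i'$.

We declare $i$ and $i'$ to be in the same subcommunity when $\|(\hat A_i-\hat A_{i'})\bar U\|\le\sigma/4$. By a union bound, all these decisions are correct with probability at least $1-1/n$.

### C.3 Recovering the communities

Let $Q=Z_{\mathcal T}BZ_{\mathcal T}^T$, a matrix of order $|\mathcal T|\le\kappa$ and of rank $K$. With $D=\mathrm{Diag}(\beta_z)$, the non-zero eigenvalues of $D^{1/2}QD^{1/2}$ are those of $M_0$. Since $\|D\|\le1$, the non-zero eigenvalues of $Q$ are at least $1/\kappa$ in absolute value.

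Let $\hat Q_{y,z}$ be $n/\alpha_n$ times the edge density between the true subcommunities $y$ and $z$. This matrix is available to the estimator whenever the previous step succeeds. Each entry is unbiased and averages at least $n^2/(2\kappa^2)$ independent variables, so
$$\mathbb E\|\hat Q-Q\|_F^2\le\frac{2\kappa^6}{n\alpha_n}.$$

Let $\Pi$ be the orthogonal projector on $\mathrm{Im}(Q)=\mathrm{Im}(Z_{\mathcal T})$, and $\hat\Pi$ the projector on the $K$ leading eigenvectors of $\hat Q$. By (9), for every $b\in\{0,1\}^{\mathcal T}$,
$$\|(\hat\Pi-\Pi)b\|\le4\sqrt2\,\kappa^2\,\|\hat Q-Q\| .$$
Put $\zeta=1/(4\kappa^2\Delta(q,m))$. By Markov's inequality, the right-hand side is smaller than $\zeta$ except with probability at most $1024\,\kappa^{14}\Delta(q,m)^2/(n\alpha_n)$.

By Proposition 3, $\|b-\Pi b\|$ is either $0$ or at least $2\zeta$. Outside the exceptional event, the binary vectors with $\|b-\hat\Pi b\|<\zeta$ are therefore exactly those of $\mathrm{Im}(Z_{\mathcal T})$. The estimator returns the minimal non-zero ones, extended from subcommunities to nodes. By Proposition 1, these are the columns of $Z$. ∎
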